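# A Short Proof of the (1/3 − η) Bound for Fractional Relaxation Greedy on Monotone Submodular Objectives

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Applications that share a sensor network compete for memory and bandwidth, and assigning them to nodes amounts to maximizing a set function under $k$ knapsack constraints. Xu et al. showed that, for a monotone submodular objective, their fractional relaxation greedy (FRG) algorithm obtains $1/3-\eta$ of the optimum in expectation. Their proof imports three lemmas of Lee et al. This paper gives a short, self-contained proof for the same algorithm, run with a small enough improvement threshold, a fine enough grid and a suitable rounding margin. (1) A linear lower bound on the relaxed objective reduces the analysis of local search to one vertex of one linear program. (2) A linear upper bound reduces the analysis of rounding to Chebyshev's inequality. (3) A three-node example shows that submodularity must be assumed, even when the objective is variance reduction.

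**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

**Keywords:** Submodular Optimization, Knapsack Constraints, Local Search, Randomized Rounding

## 1. INTRODUCTION

A node in a shared sensor network can host only a few applications, so the operator must decide which applications run where. Xu, Saifullah, Chen, Lu and Bhattacharya [12] model this decision as the maximization of Quality of Monitoring (QoM) under knapsack constraints. Their FRG algorithm treats heavy elements by enumeration. It treats light elements by local search on a continuous relaxation, followed by random rounding.

Their main result [12, Theorem 3] is that FRG has expected approximation ratio $1/3-\eta$ when the QoM function is monotone and submodular. There are two difficulties. First, a local move changes only a few coordinates, while the optimum may differ from the current point in all of them. Second, rounding discards a set that overflows, and the rare sets that overflow may be the most valuable ones. In [12], both difficulties are settled by citing lemmas from [10].

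We handle each difficulty by replacing the objective with a linear function. For a linear objective, a good sparse move is a vertex of a linear program, and the loss from overflow can be charged element by element. The two linear functions we need come from the same telescoping identity. Beyond this identity, the analysis uses only Chebyshev's inequality and the fact that a linear function on a polytope is maximized at a vertex.

The algorithm and the ratio are those of [12]. Our contribution is the proof.

## 2. RELATED WORK

### 2.1 Resource Allocation

Xu et al. measure QoM by variance reduction. They prove that it is monotone. They also assert that it is submodular, but support this only with measurements. Variance reduction is known to lose submodularity in the presence of suppressor variables [5]. We therefore state submodularity as a hypothesis, which is how the analysis in [12] uses it. Section 6.2 shows that the theorem is false without it.

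### 2.2 Submodular Optimization

**DEFINITION 1.** *A function $f:2^V\to\mathbb R$ is monotone if $f(A)\le f(B)$ whenever $A\subseteq B$. It is submodular if $f(A\cup\{i\})-f(A)\ge f(B\cup\{i\})-f(B)$ whenever $A\subseteq B$ and $i\notin B$.*

The closest work is that of Lee, Mirrokni, Nagarajan and Sviridenko [10], from whom FRG takes its design. They decompose the difference between two solutions into sparse moves by repeatedly extracting extreme points. They analyze rounding by summing over all magnitudes of overflow, as do Kulik, Shachnai and Tamir [9]. Bansal et al. [2] and Chekuri, Vondrák and Zenklusen [4] avoid such sums by using the FKG inequality.

We keep three ideas from these papers: extreme points as a source of sparsity [10], the Chebyshev estimate for light elements [9], and bounding the overflow probability given that one element is present [2, 4]. The final combination of heavy and light elements follows [10, 12].

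Linear bounds on submodular functions are classical [8]. Our Lemma 1 is a continuous, two-sided form of Edmonds' greedy vector [6]. Marginals along a chain also appear in Vondrák's proof of the matroid lemma in [10]. Our Lemma 2 is the standard gradient form of inequalities from [11]. What we add is their use to remove the decomposition, the sum over magnitudes and the correlation inequality from the analysis of FRG.

Local optima for other neighborhoods are known to be $1/2$-approximate for monotone submodular objectives [3, 4, 7]. Other algorithms reach a ratio close to $1-1/e$, for fixed $k$ [9] or for light elements [1]. Those results do not analyze the neighborhood or the output of FRG.

## 3. PROBLEM FORMULATION

There are $p$ applications and $n$ nodes. The readings of application $t$ have covariance matrix $\mathcal K=\mathcal K_t$. On a set $A$ of nodes with complement $\bar A$, the application achieves variance reduction
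$$Q_t(A)=\operatorname{tr}(\mathcal K_{AA})+\operatorname{tr}(\mathcal K_{\bar AA}\mathcal K_{AA}^{-1}\mathcal K_{A\bar A}),$$
with the pseudoinverse if $\mathcal K_{AA}$ is singular.

Let $V$ be the set of application–node pairs. For $S\subseteq V$, let $S_t$ be the set of nodes that $S$ gives to application $t$. The memory use and the bandwidth use at each node are nonnegative linear functions of the assignment. Dividing by the capacities gives $k=2n$ weight vectors $o_1,\dots,o_k\ge0$. With $o_j(S)=\sum_{i\in S}o_{ji}$ and application weights $w_t>0$, the problem is
$$(P_1):\qquad\text{maximize } f(S)=\sum_{t=1}^p w_tQ_t(S_t)\quad\text{subject to } o_j(S)\le1,\quad j=1,\dots,k.$$

In Sections 4.2 and 5, $k\ge1$ and the nonnegative weight vectors are arbitrary, and $f$ is any monotone submodular function with $f(\emptyset)=0$.

## 4. THEORETICAL PROPERTIES

### 4.1 Monotonicity

We include the usual least-squares argument, so that nothing is imported from [12].

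**THEOREM 1.** *The objective of $P_1$ is monotone and vanishes on $\emptyset$.*

**PROOF.** Let $X_v$ be the centered reading at node $v$. The squared $L^2$ distance from $X_v$ to the span of $\{X_a:a\in A\}$ is $\mathcal K_{vv}-\mathcal K_{vA}\mathcal K_{AA}^{-1}\mathcal K_{Av}$. Thus $Q_t(A)$ is $\operatorname{tr}\mathcal K$ minus the sum of these squared distances. The sum equals $\operatorname{tr}\mathcal K$ for $A=\emptyset$ and cannot increase as $A$ grows. □

### 4.2 Two linear bounds

Fix elements $1,\dots,m$ of $V$, and let $f^*=\max_{i\le m}f(\{i\})$. For $z\in[0,1]^m$, write $R\sim z$ for a random set that contains each $i$ independently with probability $z_i$. Put $F(z)=E[f(R)]$. This function is affine in each coordinate, with slope
$$\partial_iF(z)=E[f(R\cup\{i\})-f(R\setminus\{i\})].$$
The quantity in brackets lies in $[0,f^*]$ and is nonincreasing in $R$. For $z\le z'$, the sets $R\sim z$ and $R'\sim z'$ can be coupled so that $R\subseteq R'$. Hence
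$$0\le\partial_iF(z)\le f^*,\qquad\text{and }\partial_iF(z)\text{ is nonincreasing in }z.\tag{1}$$

Fix a base point $y\in[0,1]^m$. For any $z$, write $z^i=(z_1,\dots,z_i,y_{i+1},\dots,y_m)$. Changing one coordinate at a time gives
$$F(z)-F(y)=\sum_{i=1}^m(z_i-y_i)\,\partial_iF(z^i).\tag{2}$$
Below, $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

**LEMMA 1 (Lower bound).** *For $x,y\in[0,1]^m$ there is a vector $q\ge0$ such that $q\cdot(x-y)\ge F(x)-2F(y)$ and*
$$F(z)\ge F(y)+q\cdot(z-y)\qquad\text{whenever } x\wedge y\le z\le x\vee y.$$

**PROOF.** Let $u=x\vee y$ and $v=x\wedge y$. Set $q_i=\partial_iF(u^i)$ if $x_i\ge y_i$, and $q_i=\partial_iF(v^i)$ otherwise.

If $v\le z\le u$, then $v^i\le z^i\le u^i$. Also $z_i\ge y_i$ in the first case and $z_i\le y_i$ in the second. So by (1), the $i$th term of (2) is at least $q_i(z_i-y_i)$. This proves the displayed bound, with equality for $z=u$ and for $z=v$. Since $x-y=(u-y)+(v-y)$,
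$$q\cdot(x-y)=F(u)+F(v)-2F(y)\ge F(x)-2F(y).\qquad\square$$

The case $y=0$, $z=\theta x$ gives
$$F(\theta x)\ge\theta F(x)\qquad(0\le\theta\le1).\tag{3}$$

**LEMMA 2 (Upper bound).** *For $x,y\in[0,1]^m$, the gradient $g=\nabla F(y)$ satisfies $F(x)\le F(y)+g\cdot x$ and $g\cdot y\le F(y)$.*

**PROOF.** Take $z=x\vee y$ in (2). Then $z^i\ge y$ and $0\le z-y\le x$, so (1) gives $F(x)\le F(z)\le F(y)+g\cdot x$. Now take $z=0$. Then $z^i\le y$, so $F(y)=\sum_iy_i\,\partial_iF(z^i)\ge g\cdot y$. □

## 5. OPTIMIZATION ALGORITHM

### 5.1 Basic definitions

Fix $0<\eta<1/3$. As in [12], let $c=16/\eta$ and $\delta=1/(4c^3k^4)$. An element is **light** if all its weights are at most $\delta$, and **heavy** otherwise. We apply Section 4.2 to the light elements, numbered $1,\dots,m$.

A point $y\in[0,1]^m$ is **feasible** if $o_j\cdot y\le1$ for all $j$. Given positive integers $s_i$, it is a **grid point** if each $y_i$ is a multiple of $1/s_i$. A **neighbor** of $y$ is a feasible grid point that exceeds $y$ in at most $k$ coordinates and is below $y$ in at most $k$ coordinates.

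FRG proceeds as follows.

**Step 1.** Find the best feasible set of heavy elements by enumeration.

**Step 2.** Start with $y$ equal to the indicator vector of a best light singleton. While some neighbor $y'$ has $F(y')\ge(1+\gamma)F(y)$, replace $y$ by $y'$.

**Step 3.** Draw $S\sim(1-\epsilon)y$, and replace it by $\emptyset$ if it is infeasible. Return the better of this set and the set from Step 1, or any feasible combination that is at least as good.

If no light element has positive value, Step 1 is already optimal and we stop there. So assume $f^*>0$.

In [12] one letter stands for both $\gamma$ and $\epsilon$, the threshold is required to be sufficiently small, and the $s_i$ are left unspecified. We allow any values with
$$0<\gamma\le\frac{2\eta}m,\qquad s_i\ge\frac{m^2}\eta,\qquad\frac1{ck}\le\epsilon\le\frac\eta2.\tag{4}$$
Section 6.2 compares these with the earlier choices.

### 5.2 Step 2: Finding one sparse move

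**LEMMA 3.** *Under (4), the final point $y$ of Step 2 satisfies $F(x)\le(2+6\eta)F(y)$ for every feasible $x$.*

**PROOF.** Take $q$ from Lemma 1 and let $D=q\cdot(x-y)$. It suffices to show $D\le6\eta F(y)$, so assume $D>0$. Put $z_i=y_i+\lambda_i(x_i-y_i)$, and consider the following linear program in $\lambda\in\mathbb R^m$:
$$\text{maximize } q\cdot(z-y)\quad\text{subject to}\quad\lambda\ge0,\quad\sum_i\lambda_i=1,\quad o_j\cdot z\le1\ \ (j=1,\dots,k).\tag{5}$$
The uniform choice $\lambda_i=1/m$ is feasible, because it puts $z$ on the segment from $y$ to $x$. Its value is $D/m$.

Take an optimal vertex. At least $m$ constraints are tight there, and only $k+1$ constraints are not of the form $\lambda_i\ge0$. So $z$ differs from $y$ in at most $k+1$ coordinates. The value is positive and $q\ge0$, so some coordinate goes up, and hence at most $k$ go down. If $k+1$ go up, reset the one with the smallest $q_i(z_i-y_i)$ to $y_i$. This keeps $z$ feasible and retains at least half of the value. In either case $x\wedge y\le z\le x\vee y$, and Lemma 1 gives
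$$F(z)\ge F(y)+\frac D{2m}.$$

Round $z$ down to a grid point $y'$. Since $y$ is a grid point, $y'$ is above $y$ only where $z$ is, and below $y$ only where $z$ is. Thus $y'$ is a neighbor of $y$. By (1) and (4), rounding costs at most $\eta f^*/m$, and $f^*\le F(y)$ by the choice of starting point. As Step 2 has stopped,
$$\frac D{2m}-\frac\eta mF(y)\le F(y')-F(y)<\frac{2\eta}mF(y).$$
Hence $D<6\eta F(y)$. □

### 5.3 Step 3: Charging the overflow

**LEMMA 4.** *Under (4), rounding a feasible point $y$ as in Step 3 gives expected value at least $(1-\eta)F(y)$.*

**PROOF.** Let $z=(1-\epsilon)y$ and $S\sim z$. Each load $o_j(S)$ has mean at most $1-\epsilon$ and variance at most $\sum_io_{ji}^2z_i\le\delta$. Since $\delta\le\epsilon/2$, Chebyshev's inequality gives
$$\rho:=\Pr[\,o_j(S)>1-\delta\text{ for some }j\,]\le\frac{4k\delta}{\epsilon^2}\le\frac1{ck}\le\frac\eta{16}.$$

Let $B$ be the event that $S$ is infeasible, so $\Pr[B]\le\rho$. Fix $i$. If $B$ occurs, then some load of $S\setminus\{i\}$ exceeds $1-\delta$. The latter event has probability at most $\rho$ and is independent of whether $i\in S$. Hence $\Pr[B\text{ and }i\in S]\le\rho z_i$.

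Apply Lemma 2 at the point $z$, with $g=\nabla F(z)\ge0$. It gives $f(S)\le F(z)+\sum_{i\in S}g_i$ for every $S$, and therefore
$$E[f(S)\mathbf 1_B]\le\rho F(z)+\rho\,g\cdot z\le2\rho F(z).$$
The expected value that remains is at least $(1-2\rho)F(z)$. By (3), this is at least $(1-2\rho)(1-\epsilon)F(y)\ge(1-\eta)F(y)$. □

We can now prove the main theorem of [12].

**THEOREM 2.** *Let $f$ be monotone and submodular with $f(\emptyset)=0$, and let $\mathbf{Opt}$ be its maximum under $k$ knapsack constraints. With parameters satisfying (4), FRG returns a feasible set of expected value at least $(\frac13-\eta)\mathbf{Opt}$. In particular, this holds for every instance of $P_1$ whose objective is submodular.*

**PROOF.** Step 2 terminates, since each move increases $F$ and the grid is finite. The output is feasible by construction. Let $\mathbf{ALG}$ be its expected value, and let $H$ and $L$ be the heavy and light parts of an optimal set.

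Step 1 gives $f(H)\le\mathbf{ALG}$. Lemma 3, applied to the indicator vector of $L$, and Lemma 4 give $f(L)\le\frac{2+6\eta}{1-\eta}\mathbf{ALG}$. By submodularity,
$$\mathbf{Opt}\le f(H)+f(L)\le\frac{3+5\eta}{1-\eta}\,\mathbf{ALG}.$$
The bound follows because $(\frac13-\eta)(3+5\eta)=1-\frac43\eta-5\eta^2\le1-\eta$. Theorem 1 supplies the remaining hypotheses for $P_1$. □

**Running time.** A feasible heavy set has at most $k/\delta$ elements. Step 2 makes $O(\gamma^{-1}\log m)$ moves, since $f^*\le F(y)\le mf^*$. Each point has $(m\max_is_i)^{O(k)}$ neighbors. So for fixed $k$ and $\eta$, with $\gamma=2\eta/m$ and $s_i=\lceil m^2/\eta\rceil$, FRG makes polynomially many evaluations of $f$ and $F$. As in [12], we treat values of $F$ as available. For $P_1$ they can be computed exactly from the $p2^n=p2^{k/2}$ values $Q_t(A)$.

## 6. EVALUATION

### 6.1 Comparison With Earlier Proofs

The simplest earlier proof of Theorem 2 that we know combines the local search lemma of [10] with one of the rounding analyses in [2, 4, 9, 10]. The table shows what replaces each part. Numbering in [10] refers to the arXiv version.

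| Task | Earlier argument | This paper |
|---|---|---|
| Finding sparse moves | Add dummy elements, then run a decomposition of up to $2m$ rounds with two linear programs each [10, Lemma 11] | One vertex of (5) |
| Valuing the moves | Replace each element by many copies, prove the new set function submodular, and combine the inequalities for all moves [10, Lemmas 9 and 11] | Lemma 1 |
| Bounding the loss from overflow | Bound the tail at every scale, split overfull sets into feasible ones, and sum a series [9, 10]; or prove a general rounding theorem by the FKG inequality [2, 4] | Lemma 2 and one tail bound |

The earlier tools have wider uses. For example, those of [4, 9, 10] also cover non-monotone functions, which Theorem 2 does not concern.

### 6.2 Examining the Hypotheses

**Parameters.** The local search lemma quoted in [12] has the factor $2+2m\gamma$. For it to give the intended ratio $1/2-\eta/2$, one needs $m\gamma\le\eta/(1-\eta)$, which lies within (4). The value $\epsilon=\eta/2$ set in [12] also lies within (4).

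That lemma is proved in [10] for $s_i=8m^4$, which satisfies (4) when $m^2\ge1/(8\eta)$. For smaller $m$, our proof needs no condition on the grid. Indeed, all light elements then fit together, so the vertices of (5) are unit vectors. Theorem 2 uses only an integral $x$, for which $z$ is then already a grid point.

**Submodularity.** Take two applications of weight 1 and three nodes. Every memory demand is 1, and the nodes have memories $1$, $2/\delta$ and $1/2$. Make the channel capacity so large that all bandwidth weights are at most $\delta$. Then node 1 has room for one of its two heavy elements, both elements at node 2 are light, and node 3 is unusable.

Let $0<\tau<1$, and let $Y,Z,Z'$ be independent standard Gaussians. Application 1 has readings
$$X_1=\tau Z,\qquad X_2=\tau Z+\tau^2Y,\qquad X_3=Y+Z'.$$
Application 2 has covariance matrix $3\tau^2I$. Both covariance matrices are positive definite, and
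$$Q_1(\{1\})=2\tau^2,\qquad Q_1(\{2\})\le\tau^2+(\tau^2+\tau^4)+\frac{\tau^4}{\tau^2+\tau^4}\le4\tau^2,\qquad Q_2(A)=3\tau^2|A|.$$

Step 1 therefore gives node 1 to application 2. Even after adding both light elements, the value is at most $10\tau^2$. But giving nodes 1 and 2 to application 1 is feasible and determines $Y$, so $\mathbf{Opt}\ge1$. Letting $\tau\to0$ shows that FRG has no positive approximation ratio for unrestricted variance reduction.

## 7. CONCLUSION

We have given a self-contained proof that FRG, with parameters as in (4), achieves expected ratio $1/3-\eta$ for monotone submodular objectives under knapsack constraints. One telescoping identity bounds the relaxed objective by linear functions from below and from above. The lower bound shows that a poor point has an improving neighbor, and the upper bound shows that overflow costs little.
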